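# Robust No-Regret Learning for Every Agent: Optimal Equilibrium Tracking in Online Fisher Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher markets are the standard example of a min-max Stackelberg game. Goktas, Zhao, and Greenwald observed experimentally that no-regret dynamics follow their equilibria as the market changes, and left a theory open. We determine how fast a market can change while *every* buyer and *every* good stays near equilibrium. Our markets mix complements and substitutes, and include linear, Cobb–Douglas, Leontief, and CES utilities. Suppose that all budgets, supplies, and preferences drift adversarially by a factor $e^{\pm\Delta}$ per round. We give decentralized mirror descent dynamics that maintain prices and allocations with error $\tilde O(\sqrt\Delta)$ at every agent, with only polylogarithmic dependence on the size of the market. No local dynamics achieves error $o(\sqrt\Delta)$. Two features of our dynamics are necessary. Buyers must learn, because no price adjustment rule has such a guarantee against best-responding buyers. The maintained outcome must be allowed to jump, because in Leontief markets every gradual path of approximate equilibria can be exponentially long. Our main tool applies to all convex-concave games: a slowly rising $\ell_1$ friction turns a bound on total regret into a guarantee for each agent.

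## 1 Introduction

A **min-max Stackelberg game** is a problem $\min_{x\in X}\max_{y\in Y:\,g(x,y)\ge0}f(x,y)$, in which the outer player's move restricts the inner player's options. Fisher markets are the leading example: sellers choose prices, and prices determine what buyers can afford [14].

Goktas, Zhao, and Greenwald [15] asked whether no-regret learning in these games is **robust**, meaning that it keeps up with equilibrium while the game changes. They proved robustness for strongly convex games with independent strategy sets. For dependent strategy sets they gave experimental evidence from linear, Cobb–Douglas, and Leontief markets. They compared an **asymmetric** setting, in which buyers best respond, with a **symmetric** one, in which buyers also learn, and found that the former appeared more robust.

We settle the robustness question for a class of Fisher markets containing all three families, up to logarithmic factors. We ask for the guarantee that the definition of equilibrium calls for: each buyer nearly optimizes and each good nearly clears. We also ask that it survive in large markets, in which all parameters move at once.

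Ordinary regret bounds do not provide this. They control a sum over agents, so they say nothing about an individual until the number of rounds is polynomial in the size of the market. By then the market may have changed completely. The difficulty is real when goods are complements: we construct Leontief markets in which doubling one supply forces a buyer's utility to swing up and down exponentially many times.

Let $U$ bound the number of agents and the range of the data, and let $\Delta$ bound the relative change of each parameter per round. We prove the following.

- **From total regret to every agent.** In any convex-concave game, logarithmically many phases of no-regret learning with rising friction produce a profile that is nearly optimal for each agent (Theorems 3.2 and 4.1). This gives per-agent robustness in smooth min-max games without strong convexity (Corollary 4.2).
- **Tracking.** If $\Delta\le c\,\varepsilon^2/\log^9(U/\varepsilon)$, decentralized symmetric dynamics maintain an $\varepsilon$-equilibrium for every buyer and every good, in every round after the first $O(\varepsilon^{-1}\log^6(U/\varepsilon))$ (Theorem 5.3).
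- **Optimality.** No local dynamics tolerates drift $C\varepsilon^2$, even with unlimited messages (Theorem 5.5).
- **Buyers must learn.** Against a best-responding linear buyer and $m$ goods, no price adjustment rule tolerates drift $C\varepsilon\log m/m$ (Theorem 5.6). In large markets the symmetric setting is therefore the more robust one.
- **Outcomes must jump.** In Leontief markets, dynamics that change utilities by at most 10% per round fail already at drift $2^{-\Omega(m)}$ (Theorem 5.7).

As in Walras's auction, our agents learn from provisional quotes and trade at a *standing* profile, which is refreshed periodically. The guarantee concerns the standing profile. The last result explains why the gradually moving quotes cannot satisfy it.

**Related Work.** The closest work on changing markets is by Cheung, Hoefer, and Nakhe [9]. They bound aggregate potentials for tâtonnement and proportional response in CES markets. Their method needs a linear convergence rate, which degenerates for linear and Leontief utilities. Tracking bounds for general time-varying games are stated in aggregate norms or on average over time [1, 12]. Restarting a static method to handle drift is a standard device [4].

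In static markets, per-good convergence is known under gross substitutes with bounded elasticities [10]. For Leontief and nested markets, the bounds of [2, 7] depend polynomially on market parameters. Round bounds that are polylogarithmic in size are known for packing problems [20, 24] and for proportional fairness [11], where they control an objective value. To our knowledge, even the case $\Delta=0$ of Theorem 5.3 is new for Leontief markets.

We use several known ideas. Our gap function has the form of Ekeland's variational principle [13]. Raising an improvement threshold over logarithmically many phases appears in the LOCAL algorithm of Balliu et al. [3] for potential problems. Boosting an aggregate guarantee to a per-edge one underlies fair cuts [19]. Our reduction needs neither a potential function nor a network decomposition, and it tolerates drift. The update is optimistic mirror descent [22] in its single-step form [17, 21]. Describing buyers by their spending goes back to [5, 8, 23].

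## 2 Mathematical Preliminaries

**Notation.** Logarithms are natural. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. Vector inequalities are coordinatewise, and superscripts index rounds or phases.

**Game Definitions.** A **min-max game** has finitely many **agents**, each on the minimizing or the maximizing side. Each agent has a compact convex strategy set, and $Z$ is the product of these sets. We write profiles as $z=(x,y)$. The objective $f(x,y)$ is differentiable, convex in $x$, and concave in $y$.

Each agent has a positive weight. Writing $\omega_\ell$ for the weight of the agent who controls coordinate $\ell$, we set
$$\langle q,w\rangle=\sum_\ell\omega_\ell q_\ell w_\ell,\qquad \|q\|=\sum_\ell\omega_\ell|q_\ell|,\qquad\|q\|_\infty=\max_\ell|q_\ell|.$$
Let $F=(\nabla_xf,-\nabla_yf)$, with gradients taken in this inner product, and let
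$$\Gamma(z,z')=f(x,y')-f(x',y).$$
Then $\Gamma$ is antisymmetric, is convex in $z$, and satisfies $\Gamma(z,z')\le\langle F(z),z-z'\rangle$. An **online** game is a sequence of games on the same set $Z$, with operators $F^t$.

**Additional Definitions.** The **gap with friction** $\tau\ge0$ is
$$G_\tau(z)=\max_{z'\in Z}\big\{\Gamma(z,z')-\tau\|z-z'\|\big\}.$$
It is the total gain from deviating when each unit of movement costs $\tau$. The usual saddle point residual is $G_0$.

**Mirror Descent.** A smooth, strictly convex scalar function $\psi$ defines the Bregman divergence
$$D(z'\|z)=\sum_\ell\omega_\ell\big[\psi(z'_\ell)-\psi(z_\ell)-\psi'(z_\ell)(z'_\ell-z_\ell)\big].$$
Let $B$ bound $|\psi'(z'_\ell)-\psi'(z_\ell)|$ over all $z,z'\in Z$ and all $\ell$. Then $D(\cdot\|z)$ is $B$-Lipschitz on $Z$ in the norm $\|\cdot\|$. We use the three-point inequality [6]: if $\varphi$ is convex and $z^+$ minimizes $\varphi+D(\cdot\|z)$ over $Z$, then
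$$\varphi(z^+)-\varphi(z')\le D(z'\|z)-D(z'\|z^+)-D(z^+\|z)\quad\text{for all }z'\in Z.\tag{1}$$

## 3 No-Regret Learning Dynamics

A residual that is small relative to the whole game can hide a large loss for one agent.

**Example.** Let $N$ agents choose $x_\ell\in[0,1]$ to minimize $\sum_\ell x_\ell$. Standard bounds for optimistic learning give a residual of order $N/T$ after $T$ rounds. Until $T$ is of order $N$, this allows some agent to play her worst strategy.

We instead drive $G_\tau$ to zero *geometrically*, for a small positive $\tau$. Once $G_\tau$ is negligible even on the scale of the smallest agent, nobody can gain at a rate much above $\tau$. To achieve this, agents pay a friction cost for moving away from an **anchor** profile. We require their regret to be proportional to their distance from the comparator.

**Definition 3.1.** Profiles $z^t$, with weights $\lambda_t\ge0$ summing to one, have **$(\kappa,\zeta)$-proportional regret** for anchor $a$ and friction $\tau$ if, for all $z'\in Z$,
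$$\sum_t\lambda_t\Big[\Gamma(z^t,z')+\tau\|z^t-a\|-\tau\|z'-a\|\Big]\le\kappa\sum_t\lambda_t\|z^t-z'\|+\zeta .$$

The next theorem shows that each small increase in friction halves the gap. All proofs are in Appendix A.

**Theorem 3.2.** *Let $a^0\in Z$. For $r=1,\dots,R$, let $a^r$ be the weighted average of profiles that have $(\kappa,\zeta)$-proportional regret for anchor $a^{r-1}$ and friction $\tau_r=(6r-1)\kappa$. Then*
$$G_{6R\kappa}(a^R)\le2^{-R}G_0(a^0)+3\zeta .$$

Informally, a profile that is nearly stable under one friction cannot move far under a larger one. Proportional regret then makes the new gap a fraction of the old gap.

## 4 Online Mirror Descent

We now show that optimistic mirror descent has proportional regret, even when its feedback comes from a slightly different game in each round.

### 4.1 Convergence Analysis

> **Algorithm 1: Frictional Mirror Descent Ascent (FMDA)**
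>
> **Inputs:** $\eta,\kappa,T,R,\psi,B$, and $z^1\in Z$.
>
> Set $\mu=\eta\kappa/(2B)$, $\beta=1-\mu$, and $a=z^1$. Repeat the following **epoch** forever.
>
> 1. For each **phase** $r=1,\dots,R$:
>     - In each of the next $T$ rounds $t$, quote $z^t$, observe $g^t=F^t(z^t)$, and set
>     $$v^t=g^t+\beta(g^t-g^{t-1}),$$
>     $$z^{t+1}=\arg\min_{z\in Z}\ \eta\langle v^t,z\rangle+\eta\tau_r\|z-a\|+D(z\|z^t).$$
>     - Replace $a$ by the average of the $T$ new iterates, giving $z^{t+1}$ weight proportional to $\beta^{-t}$.
> 2. Make $a$ the **standing profile** for the next epoch.

By convention, $z^0=z^1$ and $g^0=g^1$. The update splits into one problem per agent, and the agent's weight cancels from it. Each agent needs only her own coordinates of $g^t$, the common parameters, and a clock. In particular, we may analyze an epoch using the weights of any game on $Z$.

**Theorem 4.1.** *Fix an epoch and any game on $Z$. Let $F$ be its operator, let $\Lambda$ bound the diameter of $Z$ in its norm, and put $\delta^t=F(z^t)-F(z^{t-1})$. Suppose that $\mu\le1/2$ and:*

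*(a) $\|g^t-F(z^t)\|_\infty\le\kappa/6$ throughout the epoch and in the round before it;*

*(b) $4\eta\,|\langle\delta^t,z^t-z'\rangle|\le D(z'\|z^t)+D(z^t\|z^{t-1})$ for all $z'\in Z$, throughout the epoch and in the round after it.*

*Then the profile $a$ produced by the epoch satisfies*
$$G_{6R\kappa}(a)\le2^{-R}\Lambda\max_Z\|F\|_\infty+6B\Lambda e^{-\mu T}/\eta .$$

The size of the game enters only through terms that decay exponentially in $R$ and $T$. The feedback error in (a) is absorbed by the friction and does not appear in the bound.

### 4.2 Robustness Analysis

We apply Theorem 4.1 to the *current* game and treat the recent past as inexact feedback. For independent strategy sets this gives the following.

**Corollary 4.2.** *Consider an online min-max game with $N\ge2$ agents of unit weight, whose strategy sets have $\ell_1$-diameter at most $2$. Suppose that each $F^t$ is $1$-Lipschitz in the Euclidean norm, and that $\|F^t\|_\infty\le N$ and $\|F^{t+1}-F^t\|_\infty\le\Delta$ on $Z$. Let $\varepsilon\le1/2$ and $\Delta\le c\,\varepsilon^2/\log^4(N/\varepsilon)$.*

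*Then FMDA can be tuned so that, in every round after the first $O(\varepsilon^{-1}\log^3(N/\varepsilon))$, no agent gains more than $\varepsilon$ in the current game by deviating from the standing profile.*

Fisher markets do not satisfy these hypotheses. Their strategy sets are dependent, and demand for a cheap good can exceed its supply by a factor polynomial in $U$.

## 5 Online Fisher Markets

A **Fisher market** has $m$ goods with supplies $s_j$, and buyers with budgets $b_i$. Buyer $i$ has her own finite, nonempty set $K_i$ of **activities**. Activity $k$ turns goods into a composite at unit cost $c_k(p)$. The function $c_k$ is positive, twice continuously differentiable, nondecreasing, concave, and homogeneous of degree one on $\mathbb R^m_{++}$. One unit of money spent on $k$ buys the bundle
$$h_k(p)=\nabla\log c_k(p)$$
and yields $1/c_k(p)$ units of the composite.

Within an activity, goods are complements: each coordinate of $h_k$ is nonincreasing in every price. Across activities, composites are substitutes: amounts $y_k$ give utility $(\sum_{k\in K_i}y_k^{\rho_i})^{1/\rho_i}$, where $\rho_i\in[\rho_0,1]$. Constants may depend on the fixed number $\rho_0>0$.

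One activity describes a Leontief, Cobb–Douglas, or complementary CES buyer. One activity per good describes a linear or substitute CES buyer. Linear costs with $\rho_i=1$ describe a buyer who chooses among fixed bundles, such as routes in a network. All these buyers may share one market.

Buyer $i$ chooses a distribution $\theta_i=(\theta_k)_{k\in K_i}$ and spends $b_i\theta_k$ on activity $k$. Let $u_i(p,\theta_i)$ be the resulting utility. The demand for good $j$, relative to its supply, is
$$d_j(p,\theta)=\frac1{s_j}\sum_ib_i\sum_{k\in K_i}\theta_kh_{kj}(p).$$

**Definition 5.1.** A profile $(p,\theta)$ with $p>0$ is an **$\varepsilon$-equilibrium** if:

1. every buyer has $u_i(p,\theta_i)\ge(1-\varepsilon)\max_{\theta_i'}u_i(p,\theta_i')$;
2. every good has $d_j\le1+\varepsilon$;
3. every good has $d_j\ge1-\varepsilon$ or is **negligible**, meaning $s_jp_j\le\varepsilon\min_ib_i/m$.

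Thus all negligible goods together cost at most an $\varepsilon$ fraction of the poorest buyer's budget.

An **online Fisher market** is a sequence of markets with the same goods, buyers, activities, and exponents $\rho_i$. It has **size** $U\ge20$ if there are at most $U$ goods and at most $U$ activities, and all $b_i$, $s_j$, and $c_k(\mathbf 1)$ stay in $[1/U,U]$. It has **drift** $\Delta$ if each $b_i$, $s_j$, and $\partial_jc_k(p)$ changes by a factor in $[e^{-\Delta},e^{\Delta}]$ per round. For linear and Leontief buyers, the last condition says that each valuation changes by such a factor.

**Removing the Dependence.** Spending shares satisfy the budget constraint at all prices, so no Lagrangian oracle is needed. Put $\alpha_i=1/\rho_i-1$ and
$$\phi_i(p,\theta_i)=-\sum_{k\in K_i}\theta_k\big(\log c_k(p)+\alpha_i\log\theta_k\big),\qquad f(p,\theta)=\sum_js_jp_j+\sum_ib_i\phi_i(p,\theta_i).$$

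**Lemma 5.2.** *We have $\phi_i\le\log(u_i/b_i)$, and the two sides have the same maximum over $\theta_i$.*

The function $f$ is convex-concave. By the lemma, $\max_\theta f$ equals the Stackelberg value function of [14, 15] up to an additive constant. We give seller $j$ weight $s_j$ and buyer $i$ weight $b_i$, so that
$$F_j=1-d_j,\qquad F_k=\log c_k(p)+\alpha_i(1+\log\theta_k).$$
Each seller reacts to her own excess demand, and each buyer to the costs of her own activities.

**Tracking.** Let $W=U/\varepsilon$. Let $Z$ be the set of profiles with all $p_j\in[W^{-4},W^4]$ and all $\theta_k\ge W^{-4}$. We run FMDA with $\psi(z)=z\log z$, starting from prices $W^4$ and uniform shares, with
$$B=\frac{8\log W}{\rho_0},\qquad H=200B^2,\qquad\eta=\frac1{40H},$$
$$R=\lceil\log_2(2BW^{20})\rceil,\qquad\kappa=\frac{\varepsilon}{24R},\qquad T=\Big\lceil\frac1\mu\log\frac{12BW^{13}}\eta\Big\rceil .$$

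**Theorem 5.3.** *Let $\varepsilon\in(0,1/2]$. Consider any online Fisher market of size $U$ and drift*
$$\Delta\le\frac{c\,\varepsilon^2}{\log^9(U/\varepsilon)} .$$
*In every round after the first $O(\varepsilon^{-1}\log^6(U/\varepsilon))$, the standing profile of FMDA is an $\varepsilon$-equilibrium of the current market.*

The game is smooth relative to the entropy only where demands are moderate. The next lemma shows that the dynamics never leave that region. Write $d_j^t$ for the relative demand at the quotes $z^t$ in the market of round $t$.

**Lemma 5.4.** *If $\Delta\le\eta$, then $d_j^t\le H$ for all $j$ and $t$. Moreover, every coordinate of $z^t$ changes by a factor within $e^{\pm1/10}$ per round.*

Learning buyers shift their spending slowly and prices fall slowly, so demand grows slowly. A price, however, rises at a rate proportional to excess demand. It would therefore cross its whole range before demand reached $H$.

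**Lower Bounds.** Join each buyer to the sellers of the goods that her activities use. Dynamics are **local** if, in each round, every agent sees only her own data, exchanges one message in each direction with each neighbor, and announces her part of a profile. Messages, memory, and shared randomness are unrestricted. FMDA is local, and the next theorem shows that its drift tolerance is optimal up to logarithmic factors.

**Theorem 5.5.** *Let $\varepsilon\le c$. For any local dynamics and any round $t\ge1/\varepsilon$, there is an online market of size $O(1/\varepsilon)$ and drift $O(\varepsilon^2)$ in which, with probability at least $1/2$, the profile announced in round $t$ is not an $\varepsilon$-equilibrium.*

In the asymmetric setting, an auctioneer quotes prices and observes only the best-response demand, with ties broken toward the lowest-indexed good. She may be centralized and randomized, and she may announce standing prices that differ from her quotes.

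**Theorem 5.6.** *Let $\varepsilon\le1/100$, and let $m\ge C$ be even. For any auctioneer and any round $t\ge m$, there is an online market with one linear buyer, size $m$, and drift $O(\varepsilon\log m/m)$ in which, with probability at least $1/2$, the prices announced in round $t$ belong to no $\varepsilon$-equilibrium.*

The final bound holds even with full knowledge of the future.

**Theorem 5.7.** *Let $\varepsilon\le10^{-3}$ and $L\ge1$. There is a Leontief market of size $100^{2L+1}$ with $5L+1$ goods, one of which has a variable supply $s\in[1,2]$, with the following property. Consider any sequence of $\varepsilon$-equilibria that starts with $s=1$ and ends with $s=2$. If no utility changes by a factor above $1.1$ in one step, then the sequence has at least $2^L$ steps.*

On this market, any dynamics that moves prices by a factor of at most $1.1$ per round fails at drift $2^{1-L}$. For fixed $\varepsilon$, FMDA tolerates drift $\Omega(L^{-9})$.

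## 6 Conclusion

Decentralized no-regret learning can keep every buyer and every good of a changing Fisher market within $\tilde O(\sqrt\Delta)$ of the equilibrium conditions, and the square root is optimal. The guarantee requires buyers who learn and an outcome that can jump.

We have not optimized the logarithmic factors. Theorem 5.5 uses buyers who face both complements and substitutes, so narrower classes of markets may admit a better exponent. We do not treat arbitrary homothetic utilities or arbitrary coupled constraints. Theorem 3.2 applies to any such game once it has a convex-concave form and learners with proportional regret.

## References

[1] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. NeurIPS, 2023.

[2] N. Avigdor-Elgrabli, Y. Rabani, G. Yadgar. Convergence of tâtonnement in Fisher markets. arXiv:1401.6637.

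[3] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

[4] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.

[5] B. Birnbaum, N. Devanur, L. Xiao. Distributed algorithms via gradient descent for Fisher markets. EC, 2011.

[6] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optimization, 1993.

[7] Y. K. Cheung, R. Cole, N. Devanur. Tatonnement beyond gross substitutes? Gradient descent to the rescue. STOC, 2013.

[8] Y. K. Cheung, R. Cole, Y. Tao. Dynamics of distributed updating in Fisher markets. EC, 2018.

[9] Y. K. Cheung, M. Hoefer, P. Nakhe. Tracing equilibrium in dynamic markets via distributed adaptation. AAMAS, 2019.

[10] R. Cole, L. Fleischer. Fast-converging tatonnement algorithms for one-time and ongoing market problems. STOC, 2008.

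[11] F. Criado, D. Martínez-Rubio, S. Pokutta. Fast algorithms for packing proportional fairness and its dual. arXiv:2109.03678.

[12] B. Duvocelle, P. Mertikopoulos, M. Staudigl, D. Vermeulen. Multi-agent online learning in time-varying games. arXiv:1809.03066.

[13] I. Ekeland. On the variational principle. J. Mathematical Analysis and Applications, 1974.

[14] D. Goktas, A. Greenwald. Convex-concave min-max Stackelberg games. NeurIPS, 2021.

[15] D. Goktas, J. Zhao, A. Greenwald. Robust no-regret learning in min-max Stackelberg games. AAMAS, 2022.

[16] V. Klee, G. Minty. How good is the simplex algorithm? Inequalities III, 1972.

[17] G. Kotsalis, G. Lan, T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. SIAM J. Optimization, 2022.

[18] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: Lower and upper bounds. J. ACM, 2016.

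[19] J. Li, D. Nanongkai, D. Panigrahi, T. Saranurak. Near-linear time approximations for cut problems via fair cuts. SODA, 2023.

[20] M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC, 1993.

[21] Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optimization, 2020.

[22] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

[23] V. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. J. Applied and Industrial Mathematics, 2009.

[24] B. Awerbuch, R. Khandekar. Stateless distributed gradient descent for positive linear programs. SIAM J. Computing, 2009.

## A Omitted Proofs

**Proof of Theorem 3.2.** Fix $r$. Write $a=a^{r-1}$, $\bar z=a^r$, $\tau=\tau_r$, and $\gamma=G_{\tau-5\kappa}(a)$.

In Definition 3.1, bound $\|z^t-z'\|\le\|z^t-a\|+\|z'-a\|$. Since $\tau\ge\kappa$, Jensen's inequality gives
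$$\Gamma(\bar z,z')+(\tau-\kappa)\|\bar z-a\|\le(\tau+\kappa)\|z'-a\|+\zeta\quad\text{for all }z'\in Z.\tag{2}$$
Take $z'=a$. By antisymmetry and the definition of $\gamma$,
$$(\tau-\kappa)\|\bar z-a\|\le\Gamma(a,\bar z)+\zeta\le\gamma+(\tau-5\kappa)\|\bar z-a\|+\zeta .$$
Hence $4\kappa\|\bar z-a\|\le\gamma+\zeta$. Now substitute $\|z'-a\|\le\|z'-\bar z\|+\|\bar z-a\|$ in (2):
$$\Gamma(\bar z,z')-(\tau+\kappa)\|z'-\bar z\|\le2\kappa\|\bar z-a\|+\zeta\le\tfrac12\gamma+\tfrac32\zeta .$$
This says that $G_{6r\kappa}(a^r)\le\frac12G_{6(r-1)\kappa}(a^{r-1})+\frac32\zeta$. Induction on $r$ finishes the proof. ∎

**Proof of Theorem 4.1.** Fix a phase, with anchor $a$ and friction $\tau$, and number its rounds $1,\dots,T$. Fix $z'\in Z$, and put
$$D^t=D(z^t\|z^{t-1}),\qquad\Phi^t=D(z'\|z^t)-\eta\langle\delta^t,z^t-z'\rangle+\tfrac14D^t .$$
Every divergence on $Z$ is at most $B\Lambda$, so (b) gives $0\le\Phi^t\le2B\Lambda$. By (a),
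$$v^t=F(z^{t+1})-\delta^{t+1}+\beta\delta^t+e^t\quad\text{with}\quad\|e^t\|_\infty\le\kappa/2 .$$
Let
$$A^t=\langle F(z^{t+1}),z^{t+1}-z'\rangle+\tau\|z^{t+1}-a\|-\tau\|z'-a\| .$$
Inequality (1) gives
$$\begin{aligned}\eta A^t\le{}&D(z'\|z^t)-D(z'\|z^{t+1})-D^{t+1}+\eta\langle\delta^{t+1},z^{t+1}-z'\rangle\\&-\eta\beta\langle\delta^t,z^t-z'\rangle+\eta\beta\langle\delta^t,z^t-z^{t+1}\rangle+\tfrac12\eta\kappa\|z^{t+1}-z'\| .\end{aligned}$$
By (b) with comparator $z^{t+1}$, we have $\eta\langle\delta^t,z^t-z^{t+1}\rangle\le\frac14(D^{t+1}+D^t)$. Therefore
$$\eta A^t\le\beta\Phi^t-\Phi^{t+1}+\mu D(z'\|z^t)-\tfrac12D^{t+1}+\tfrac12\eta\kappa\|z^{t+1}-z'\| .$$
The Lipschitz property gives $D(z'\|z^t)\le D^{t+1}+B\|z^{t+1}-z'\|$. Since $\mu\le1/2$ and $\mu B=\eta\kappa/2$,
$$\eta A^t\le\beta\Phi^t-\Phi^{t+1}+\eta\kappa\|z^{t+1}-z'\| .$$

Multiply by $\beta^{T-t}$ and sum over $t$. The potentials telescope to at most $\beta^T\Phi^1\le2B\Lambda e^{-\mu T}$. Divide by $\eta\sum_t\beta^{T-t}\ge\eta$, and use $\Gamma(z,z')\le\langle F(z),z-z'\rangle$. This shows that the new iterates have $(\kappa,\zeta)$-proportional regret with $\zeta=2B\Lambda e^{-\mu T}/\eta$.

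The result follows from Theorem 3.2, because $G_0\le\Lambda\max_Z\|F\|_\infty$ on $Z$. ∎

**Proof of Corollary 4.2.** Take $\psi(z)=z^2/2$, $B=2$, $\Lambda=2N$, $\eta=1/4$, and
$$R=\lceil\log_2(8N^2/\varepsilon)\rceil,\qquad\kappa=\varepsilon/(24R),\qquad T=\lceil\mu^{-1}\log(384N/\varepsilon)\rceil .$$
Then $RT=O(\varepsilon^{-1}\log^3(N/\varepsilon))$, and the drift hypothesis gives $2RT\Delta\le\kappa/6$.

Apply Theorem 4.1 to the current game and the last completed epoch. All rounds involved are within $2RT$ of the current one, so (a) holds. Condition (b) follows from $|\langle\delta^t,z^t-z'\rangle|\le\|z^t-z^{t-1}\|_2\|z^t-z'\|_2$. We obtain $G_{\varepsilon/4}(a)\le\varepsilon/2$. A unilateral deviation has length at most $2$, so it gains at most $\varepsilon$. ∎

**Proof of Lemma 5.2.** Drop the index $i$, and let $y_k=b\theta_k/c_k$. Jensen's inequality, applied over the support of $\theta$, gives
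$$\log\sum_ky_k^\rho\ge\sum_k\theta_k\log(y_k^\rho/\theta_k).$$
Dividing by $\rho$ yields $\log u\ge\log b+\phi$.

If $\rho=1$, both maxima equal $-\log\min_kc_k$. Otherwise, Hölder's inequality gives $\log(u/b)\le\alpha\log\sum_kc_k^{-1/\alpha}$, and $\phi$ attains this value at $\theta_k\propto c_k^{-1/\alpha}$. ∎

**Elementary estimates.** Euler's identity gives $p\cdot h_k(p)=1$. Since $h_k$ is nonincreasing and homogeneous of degree $-1$, for every $\lambda>0$,
$$p'\ge\lambda p\ \Longrightarrow\ h_k(p')\le h_k(p)/\lambda .\tag{3}$$
The total budget is at most $U^2$, and $c_k\in[W^{-5},W^5]$ on $Z$. Hence, on $Z$,
$$d_j\le U^3/p_j\le W^7,\qquad|F_k|\le5B/8,\tag{4}$$
and we may take $\Lambda=W^7$. By Euler's identity again, one round of drift changes $c_k$ by a factor within $e^{\pm\Delta}$. At a fixed profile it therefore changes $d_j$ by a factor within $e^{\pm4\Delta}$.

**Proof of Lemma 5.4.** The friction $\tau$ is always at most $1$. By the optimality conditions of the update, there are $\sigma_\ell\in[-1,1]$ and $\nu_i\in\mathbb R$ such that:

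- $p_j^{t+1}$ is the projection of $p_j^te^{-\eta(v_j^t+\tau\sigma_j)}$ onto $[W^{-4},W^4]$;
- $\theta_k^{t+1}=\max\{W^{-4},\ \theta_k^te^{\nu_i-\eta(v_k^t+\tau\sigma_k)}\}$ for $k\in K_i$.

By (4), $|v_k^t|+\tau\le15B/8+1\le2B$. A buyer's shares sum to one before and after the update, and at least one exceeds $W^{-4}$. This forces $|\nu_i|\le2\eta B$. So shares change by factors within $e^{\pm4\eta B}$.

We bound demands by induction. By (4), $d_j^1\le1$. Suppose that all demands are at most $H$ up to round $t$. For $t'\le t$,
$$v_j^{t'}=1-(1+\beta)d_j^{t'}+\beta d_j^{t'-1},$$
so $|v_j^{t'}|+\tau\le3H$, and prices change by factors within $e^{\pm3\eta H}$. By (3), demands then change by a factor of at most $e^{3\eta H+4\eta B+4\Delta}\le3/2$ per round, in either direction. It follows that $v_j^{t'}\le1-d_j^{t'}/2$, and hence
$$p_j^{t'+1}\ge\min\big\{W^4,\ p_j^{t'}\exp\big(\eta(d_j^{t'}/2-2)\big)\big\}.\tag{5}$$
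In particular $p^{t'+1}\ge e^{-2\eta}p^{t'}$. Applying (3) again gives the sharper one-sided bound
$$d_j^{t'+1}\le e^{2\eta+4\eta B+4\Delta}d_j^{t'}\le e^{5\eta B}d_j^{t'} .\tag{6}$$

Suppose that $d_j^{t+1}>H$, and let $N=\lfloor1/(10\eta B)\rfloor\ge1/(20\eta B)$. By (6), $d_j^{t'}\ge H/2$ whenever $\max\{1,t+1-N\}\le t'\le t+1$. Since $d_j^1\le1$, we must have $t+1-N>1$. By (4), $p_j^{t'}<W^4$ in all these rounds. So (5) shows that over these $N$ steps $\log p_j$ rises by at least
$$N\eta(H/4-2)\ge N\eta H/5\ge H/(100B)=2B .$$
But $\log p_j$ ranges over an interval of length $8\log W\le B$, a contradiction. This completes the induction.

The claim about coordinates follows from $3\eta H\le1/10$ and $4\eta B\le1/10$. ∎

The proof of Theorem 5.3 needs two more lemmas. Each concerns one fixed market.

**Lemma A.1.** *Let $z,z^-\in Z$ agree coordinatewise up to factors $e^{\pm1/10}$, and suppose that $d_j(z)\le1.1H$ for all $j$. Put $\delta=F(z)-F(z^-)$. Then, for all $z'\in Z$,*
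$$4\eta\,|\langle\delta,z-z'\rangle|\le D(z'\|z)+D(z\|z^-).$$

*Proof.* Write $\|q\|_z^2=\sum_\ell\omega_\ell q_\ell^2/z_\ell$. Let $\hat z=(p,\theta)$ lie on the segment from $z^-$ to $z$. By (3), $d_j(\hat z)\le1.1e^{1/5}H\le2H$.

The matrix $M_k=-\nabla h_k(p)$ is symmetric and entrywise nonnegative, and $M_kp=h_k$ by Euler's identity. Let $J$ be the Jacobian of $F$ at $\hat z$. For directions $q,w$ with price parts $q_p,w_p$,
$$\langle Jq,w\rangle=\sum_ib_i\sum_{k\in K_i}\Big[\theta_k\,w_p^\top M_kq_p-q_k\,(h_k\cdot w_p)+w_k\,(h_k\cdot q_p)+\alpha_i\frac{q_kw_k}{\theta_k}\Big].$$
Put $Q_k(q)=\sum_jh_{kj}q_j^2/p_j$. The inequality $2|w_jq_l|\le w_j^2p_l/p_j+q_l^2p_j/p_l$ gives $2|w_p^\top M_kq_p|\le Q_k(q)+Q_k(w)$. Cauchy–Schwarz and $p\cdot h_k=1$ give $(h_k\cdot q_p)^2\le Q_k(q)$. So each bracket is at most
$$\theta_k\big(Q_k(q)+Q_k(w)\big)+\frac{1+\alpha_i}2\cdot\frac{q_k^2+w_k^2}{\theta_k}$$
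in absolute value. Moreover, $\sum_{i,k}b_i\theta_kQ_k(q)=\sum_js_jd_jq_j^2/p_j$ and $1+\alpha_i\le H$. Hence
$$|\langle Jq,w\rangle|\le2H\big(\|q\|_{\hat z}^2+\|w\|_{\hat z}^2\big).$$
Replacing $(q,w)$ by $(\lambda q,w/\lambda)$ and optimizing over $\lambda$ gives
$$|\langle Jq,w\rangle|\le4H\|q\|_{\hat z}\|w\|_{\hat z}\le5H\|q\|_z\|w\|_z .$$

Integrate along the segment with $q=z-z^-$ and $w_\ell=z_\ell\delta_\ell$. Taylor's theorem gives $D(z\|z^-)\ge\frac12e^{-1/10}\|q\|_z^2$, so
$$\sum_\ell\omega_\ell z_\ell\delta_\ell^2\le25H^2\|q\|_z^2\le60H^2D(z\|z^-).$$
For $|\xi|\le1$, Fenchel's inequality and $e^\xi-1-\xi\le\xi^2$ give
$$\xi(z'_\ell-z_\ell)\le z'_\ell\log(z'_\ell/z_\ell)-z'_\ell+z_\ell+z_\ell\xi^2 .$$
Since $|\delta_\ell|\le2H$, we may take $\xi=\pm4\eta\delta_\ell$. Sum with weights $\omega_\ell$ and use $16\eta^2\cdot60H^2\le1$. ∎

**Lemma A.2.** *If $z=(p,\theta)\in Z$ and $G_{\varepsilon/4}(z)\le W^{-6}$, then $z$ is an $\varepsilon$-equilibrium.*

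*Proof.* Suppose that $d_j>1+\varepsilon$. Then $p_j<W^3$ by (4), so multiplying $p_j$ by $1+\varepsilon/4$ gives a profile $z'\in Z$. By (3), $d_j\ge1+\varepsilon/2$ along the way. Thus $\Gamma(z,z')\ge\frac\varepsilon2\|z-z'\|$, and
$$G_{\varepsilon/4}(z)\ge\frac{\varepsilon^2}{16}s_jp_j\ge\frac{\varepsilon^2W^{-4}}{16U}>W^{-6},$$
a contradiction.

Suppose that $d_j<1-\varepsilon$ and $j$ is not negligible. Then $p_j\ge W^{-3}$, so we may multiply $p_j$ by $1-\varepsilon/4$ within $Z$. Along the way $d_j\le1-\varepsilon/2$, and the same contradiction follows.

For buyer $i$, let $\phi_i^*$ be the maximum of $\phi_i(p,\cdot)$ over the whole simplex. Mix a maximizer with the uniform distribution, giving the latter weight $W^{-3}$. The resulting shares $\theta_i'$ are all at least $W^{-4}$. The uniform distribution maximizes entropy, so its value is at least $\phi_i^*-10\log W$. By concavity, $\phi_i(p,\theta_i')\ge\phi_i^*-10W^{-3}\log W$. The deviation to $\theta_i'$ has length at most $2b_i$, so
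$$\phi_i^*-\phi_i(p,\theta_i)\le\varepsilon/2+W^{-6}/b_i+10W^{-3}\log W\le\varepsilon .$$
By Lemma 5.2, buyer $i$ receives at least a fraction $e^{-\varepsilon}\ge1-\varepsilon$ of her optimal utility. ∎

**Proof of Theorem 5.3.** The parameters satisfy $R=O(B)$, $1/\mu=O(B^4/\varepsilon)$, and $RT=O(B^6/\varepsilon)$. For small enough $c$, the drift hypothesis gives
$$\Delta\le\frac{\kappa}{100HRT}\le\eta ,$$
so Lemma 5.4 applies.

Fix a round after the first epoch. We apply Theorem 4.1 to the market of that round and to the last completed epoch. Every round $t$ involved is within $2RT$ of the fixed round. Therefore
$$|g_j^t-F_j(z^t)|\le H(e^{8RT\Delta}-1)\le16HRT\Delta\le\kappa/6,\qquad|g_k^t-F_k(z^t)|\le2RT\Delta\le\kappa/6 .$$
This proves (a). It also shows that $d_j(z^t)\le1.1H$ in the fixed market, so Lemmas 5.4 and A.1 give (b). By Theorem 4.1 and (4), the standing profile $a$ satisfies
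$$G_{\varepsilon/4}(a)\le2^{-R}BW^{14}+6BW^7e^{-\mu T}/\eta\le W^{-6}.$$
Lemma A.2 completes the proof. ∎

**Proof of Theorem 5.5.** We embed fractional matching on a path and use an indistinguishability argument, as is usual for local lower bounds [18]. Let $S=1/\varepsilon$ and $L=2\lfloor c_0/\varepsilon\rfloor$, where $c_0$ is a small constant.

The goods are $-1,0,1,\dots,L$ and $1',\dots,L'$. Their supplies are
$$s_{-1}=s_{i'}=S,\qquad s_0=Se^{\pm10\varepsilon},\qquad s_1=\dots=s_{L-1}=1,\qquad s_L=\tfrac12 .$$
There are three kinds of buyer.

- Buyer $i\in\{1,\dots,L\}$ has budget $3$, exponent $\rho_i=1$, and two activities, with costs $\pi_i=p_{i-1}+p_i$ and $p_{i'}$.
- For each such $i$, another buyer with budget $S$ wants only good $i'$.
- Buyer $0$ has budget $3S$ and one activity, with cost $p_{-1}+p_0$.

Fix an $\varepsilon$-equilibrium. Let $y_i$ be the amount of the bundle $\{i-1,i\}$ bought by buyer $i$, so that $y_i\le1+\varepsilon$ for $i\ge1$. Spending on good $i'$ lies in $[S,S+3]$, so $p_{i'}=1+O(\varepsilon)$.

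Buyer $i\ge1$ has utility $y_i+(3-y_i\pi_i)/p_{i'}$. Comparing with her two pure options gives $y_i\pi_i\le y_ip_{i'}+3\varepsilon$ and $(3-y_i\pi_i)(1-\pi_i/p_{i'})\le3\varepsilon$. If $\pi_i\le p_{i'}$, then $3-y_i\pi_i\ge1$. Hence
$$y_i\pi_i\le y_i+O(\varepsilon),\qquad\pi_i\ge1-O(\varepsilon).$$
Spending on goods $1,\dots,L$ equals $\sum_{i\ge1}y_i\pi_i-y_1p_0$. Condition 3 of Definition 5.1 therefore gives
$$P:=\sum_{j=1}^Ls_jp_j\le\sum_{i=1}^Ly_i-y_1p_0+O(\varepsilon L).\tag{7}$$

*Case $s_0=Se^{10\varepsilon}$.* Good $-1$ forces $y_0\le(1+\varepsilon)S$, so $y_0+y_1<(1-\varepsilon)s_0$. Thus good $0$ is negligible and $p_0\le\varepsilon$. Goods $1,3,\dots,L-1$ force $\sum_{i\ge1}y_i\le(1+\varepsilon)L/2$. Also
$$P=\pi_1+\pi_3+\dots+\pi_{L-1}-p_0+p_L/2 .$$
By (7), $p_L=O(\varepsilon L)$.

*Case $s_0=Se^{-10\varepsilon}$.* Now $y_0\le(1+\varepsilon)s_0<(1-\varepsilon)S$. Thus good $-1$ is negligible and $p_0=3S/y_0-p_{-1}\ge2$. Goods $2,4,\dots,L$ force $\sum_{i\ge2}y_i\le(1+\varepsilon)(L-1)/2$. Also
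$$P=\pi_2+\pi_4+\dots+\pi_L-p_L/2 .$$
By (7), $p_L\ge1-O(\varepsilon L)$.

For small $c_0$, the first case forces $p_L<1/2$ and the second forces $p_L>1/2$. Hold $s_0=S$ until round $t-L/2$, and then move it geometrically to one of its two final values. The drift is $20\varepsilon/L=O(\varepsilon^2)$. Information crosses at most two edges per round, and sellers $0$ and $L$ are $2L$ edges apart. So seller $L$'s announcement in round $t$ has the same distribution in both cases. It is wrong with probability at least $1/2$ in one of them. ∎

**Proof of Theorem 5.6.** Take a unit budget and unit supplies. For $\sigma\in\{\pm1\}^{m/2}$, let the valuations be $v_{2l-1}=e^{50\varepsilon\sigma_l}$ and $v_{2l}=e^{-50\varepsilon\sigma_l}$. A bar denotes normalization to unit sum.

In an $\varepsilon$-equilibrium, the buyer's utility is at most $(1+\varepsilon)\sum_lv_l$, and it is at least $(1-\varepsilon)v_j/p_j$ for every $j$. Condition 3 gives $(1-\varepsilon)\sum_jp_j\le1+\varepsilon$. Thus $\bar p_j\ge(1-4\varepsilon)\bar v_j$ for all $j$, and so $\|\bar p-\bar v\|_1\le8\varepsilon$.

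By the Gilbert–Varshamov bound, there are at least $e^{m/16}$ sign vectors with pairwise Hamming distance at least $m/8$. Their normalized valuations are at $\ell_1$-distance at least $\frac12\tanh(50\varepsilon)>16\varepsilon$. So any price vector is correct for at most one of them.

Draw $\sigma$ uniformly from this set. Keep $v=\mathbf1$ until round $t-N$, where $N=\lfloor m/(32\log m)\rfloor$, and then move $v$ geometrically to its final value. The drift is $50\varepsilon/N=O(\varepsilon\log m/m)$.

In each round the buyer spends everything on one good. Given the auctioneer's random seed, there are therefore at most $m^N$ possible transcripts. She succeeds with probability at most $m^Ne^{-m/16}\le1/2$, and so the same bound holds for some fixed $\sigma$. ∎

**Proof of Theorem 5.7.** The construction doubles the number of oscillations at each stage, in the spirit of Klee and Minty [16]. Order the $2L+1$ Leontief buyers so that their utilities are $u_0,w_0,u_1,w_1,\dots,u_L$. The $n$-th buyer has budget $100^{-n}$. There is one good for each of the following inequalities, where $0\le\ell<L$:
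$$u_0\le s,\qquad w_\ell\le2,\qquad w_\ell+u_\ell\le3.2,$$
$$u_{\ell+1}\le2,\qquad u_{\ell+1}+4u_\ell\le9,\qquad u_{\ell+1}+4w_\ell\le9 .$$
The coefficients are the amounts of the good needed per unit of utility, and the right side is its supply. Call the first buyer listed in an inequality the *owner* of that good. She is its poorest user.

Fix an $\varepsilon$-equilibrium. All utilities are at most $2(1+\varepsilon)$. Call a good *tight* if $d_j\ge1-\varepsilon$. The owner of a tight good has utility at least $1/2$, so its price is at most twice her budget. Any other good is negligible, so its price is at most $\varepsilon\min_ib_i$.

Every buyer $i$ owns a tight good. To see this, note that she owns at most three goods. She uses at most two others, which have poorer owners and coefficients at most $4$. If none of her own goods were tight, a unit of utility would cost her at most $(3\varepsilon+16/100)\,b_i<b_i/3$. Her utility would then exceed $3$, which is impossible.

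Consequently, each of the following holds up to an additive error of $9\varepsilon\le0.01$:
$$u_0=s,\qquad w_\ell=\min\{2,\ 3.2-u_\ell\},\qquad u_{\ell+1}=\min\{2,\ 9-4u_\ell,\ 9-4w_\ell\}.$$
Call a value *low* if it is at most $1.1$, *middle* if it lies in $[1.5,1.7]$, and *high* if it is at least $1.99$.

- If $u_\ell$ is low, then $w_\ell\ge1.99$, so $u_{\ell+1}\le1.05$ is low.
- If $u_\ell$ is high, then $u_{\ell+1}\le1.05$ is low.
- If $u_\ell$ is middle, then $w_\ell\le1.71$, so $u_{\ell+1}$ is high.

When each step changes utilities by a factor of at most $1.1$, every passage of $u_\ell$ between low and high visits a middle value. It therefore contains two consecutive such passages of $u_{\ell+1}$. As $s$ goes from $1$ to $2$, $u_0$ makes at least one passage. So $u_L$ makes at least $2^L$ passages, and each takes at least one step. ∎
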